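# Linear-Size Persistent Nonnegative Matrix Factorization via Nonlinear Jump Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent nonnegative matrix factorization (pNMF) embeds $n$ samples at up to $n-1$ connectivity scales, so its output has quadratic size. We show that, for a common basis, an average sample makes only a bounded number of significant moves along the entire filtration. Storing $n+8\|X\|_F^2/(\mu\varepsilon^2)$ columns recovers every sample at every scale to accuracy $\varepsilon$, where $\mu$ is the coercivity constant of the embedding problem. This bound is independent of the graphs, the number of scales, and the graph and coupling weights, and it is optimal up to a constant. It extends to every Karush–Kuhn–Tucker (KKT) point with a term measuring the motion of the bases. For the full nonconvex problem, near-minimizers of linear size exist, whereas exact minimizers can require order $n^{3/2}$ columns. A backward sweep approximates the whole sequence with a number of column updates independent of the number of scales. The underlying principle is a nonlinear form of Lépingle's martingale jump inequality, which also yields almost everywhere convergence of resolvents along monotone sequences of nonlinear Dirichlet forms.

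## 1. Introduction

Nonnegative matrix factorization (NMF) represents each sample as a nonnegative combination of a few nonnegative basis vectors [9]. Its graph-regularized version ties together the coefficients of neighboring samples [4]. Zhang and Li [22] introduced persistent NMF (pNMF), which fits one such factorization at every scale where components of the Vietoris–Rips graph merge and penalizes differences between consecutive embeddings. Generic data have $n-1$ such scales, so the output consists of $n(n-1)$ coefficient vectors. Their estimates control one increment at a time, and they leave scale compression to future work.

Two questions therefore arise. How many significant changes can the samples undergo along a whole filtration? Can these changes be found without computing every embedding? Discarding scales is not an answer, because a constant fraction of them can be indispensable. We instead allow each sample to retain its own scales.

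Martingales suggest what to expect. In the scalar, uncoupled problem with an infinite graph penalty, the embedding averages a fixed signal over connected components. It is then a reverse martingale, and an average sample makes $O(\varepsilon^{-2})$ jumps of size $\varepsilon$ [3, 11, 16]. Three features of pNMF destroy this structure. Finite weights produce noncommuting operators, nonnegativity makes the solution nonlinear in the data, and coupling makes each embedding depend on all the graphs.

We prove that the martingale bound survives all three. The method is to push every sample, with a small force, in the direction of each of its own jumps. A maximum principle shows that the jumps persist under this force. Monotonicity of the graphs bounds the total work that the force can do.

The contributions are as follows.

- We prove a jump inequality for the coupled, constrained embedding problem (Theorem 5.1). For a common basis it gives a representation of linear size, accurate at every sample and scale. Vietoris–Rips examples attain the bound up to a constant.
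- For uncoupled convex energies on an arbitrary $\sigma$-finite measure space, we obtain the inequality with its best constant (Theorem 3.2) and deduce almost everywhere convergence.
- With refitted bases, we construct near-minimizers of linear size whose embedding block is solved exactly (Theorem 5.3). Exact global minimizers have subquadratic size when the coupling is positive, but need not have linear size.
- We give an algorithm whose number of column updates does not depend on the number of scales (Theorem 6.1).

Section 2 fixes notation and reviews earlier work, and Section 3 introduces sample-wise scale sets and treats uncoupled energies. Section 4 studies the forced coupled system, which is used for compression in Section 5 and for computation in Section 6. Section 7 concludes. The remaining proofs are in the supplementary material.

## 2. Preliminaries and Related Work

This section recalls the pNMF model and the measures of oscillation used below.

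### 2.1. Persistent NMF

Let $X=[x_1,\dots,x_n]\in\mathbb R_+^{p\times n}$ and put $E:=\|X\|_F^2$. Unmarked norms are Euclidean for vectors and Frobenius for matrices. The scales $r_1<\dots<r_m$ of [22] are the distinct positive edge lengths of a Euclidean minimum spanning tree. At scale $t$, samples at distance $r\le r_t$ are joined with weight $\exp(-r^2/r_t^\alpha)$, where $\alpha>0$. These weights $A_{t,ij}$ are nondecreasing in $t$, so the Laplacians satisfy

$$L_1\preceq L_2\preceq\dots\preceq L_m. \tag{2.1}$$

Our upper bounds hold for all graphs with nonnegative weights satisfying (2.1). Our lower bounds use the graphs just described.

For $\lambda_1,\lambda_3>0$ and $\lambda_2\ge0$, pNMF minimizes

$$\mathcal O=\sum_{t=1}^m\mathcal O_t(W_t,H_t)+\lambda_2\sum_{t<m}\|H_{t+1}-H_t\|^2$$

over $W_t\in\mathbb R_+^{p\times d}$ and $H_t\in\mathbb R_+^{d\times n}$, where

$$\mathcal O_t(W,H):=\|X-WH\|^2+\lambda_1\operatorname{Tr}(HL_tH^\top)+\lambda_3\bigl(\|W\|^2+\|H\|^2\bigr).$$

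Given the bases, there is a unique minimizing sequence $\boldsymbol H=(H_t)$, called the *conditional minimizer*. The embeddings of every KKT point have this form. The $i$th column of $H_t$ is written $h_{t,i}$.

Throughout, $\mu>0$ is a number such that $W_t^\top W_t+\lambda_3I\succeq\mu I$ for all $t$. The choice $\mu=\lambda_3$ is always allowed. The *basis motion* is

$$\beta:=\sum_{t<m}\left(\frac{\|W_{t+1}-W_t\|_2}{\sqrt\mu}+\frac{\|W_{t+1}^\top W_{t+1}-W_t^\top W_t\|_2}{\mu}\right),$$

which vanishes for a common basis.

### 2.2. Jump Inequalities and Compression of Filtrations

For a sequence $y=(y_t)$ in $\mathbb R^d$, consider families of index pairs $a_1<b_1\le a_2<b_2\le\cdots$. The *jump count* $N_\varepsilon(y)$ is the largest size of such a family with every $\|y_{b_k}-y_{a_k}\|>\varepsilon$. The *truncated variation* [12] at level $c>0$ is

$$\operatorname{TV}^c(y):=\sup\sum_k\bigl(\|y_{b_k}-y_{a_k}\|-c\bigr),$$

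where the empty family is allowed. Thus

$$N_\varepsilon(y)\le\frac2\varepsilon\operatorname{TV}^{\varepsilon/2}(y). \tag{2.2}$$

For an $L^2$-bounded martingale, $\varepsilon^2\,\mathbb EN_\varepsilon$ is bounded by a constant times the squared $L^2$ norm. This endpoint of Lépingle's inequality [11] is due to Pisier and Xu [16] and Bourgain [3], and it is the closest precedent for our results. Mirek, Stein, and Zorin-Kranich [14] transferred it to symmetric diffusion semigroups by dilation. Related estimates are known for analytic semigroups [10] and sampled Gaussians [15]. Pointwise convergence for monotone sequences of projections was studied by Stein [19] and Duncan [6]. All of these results concern linear operators.

Other work compresses the filtration itself. Sheehy [17] approximates Vietoris–Rips persistence in linear size when the doubling dimension is bounded. Goranci et al. [7] maintain a spectral sparsifier of a growing graph that changes at $\widetilde O(n/\varepsilon)$ times. Woodruff and Zhou [20] bound the movement of a low-rank approximation as rows arrive. These results do not count changes in individual sample embeddings.

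## 3. Sample-Wise Scale Selection

We define the size of an embedding sequence and then prove the jump inequality in the absence of coupling.

### 3.1. Sample-Wise Sufficient Scale Sets

**Definition 3.1 (Sample-Wise Sufficient Scale Set).** A set $\Lambda_i\subseteq\{1,\dots,m\}$ containing $1$ is **$\varepsilon$-sufficient** for sample $i$ if, for every $t$, the largest $s\in\Lambda_i$ with $s\le t$ satisfies $\|h_{t,i}-h_{s,i}\|\le\varepsilon$. The minimum of $\sum_i|\Lambda_i|$ over such sets is denoted by $\operatorname{size}_\varepsilon(\boldsymbol H)$.

Write $h_i=(h_{t,i})_t$ for the trajectory of sample $i$. Then

$$n+\sum_iN_{2\varepsilon}(h_i)\le\operatorname{size}_\varepsilon(\boldsymbol H)\le n+\sum_iN_\varepsilon(h_i). \tag{3.1}$$

For the upper bound, store a column whenever it is farther than $\varepsilon$ from the last one stored for that sample. For the lower bound, a jump larger than $2\varepsilon$ between $a$ and $b$ forces $\Lambda_i$ to meet $(a,b]$.

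### 3.2. Monotone Convex Energies

Let $(\Omega,\nu)$ be $\sigma$-finite, and let $\Phi_t:L^2(\Omega;\mathbb R^d)\to[0,\infty]$ be proper, convex, and lower semicontinuous. For $f\in L^2$, denote by $J_tf$ the minimizer of

$$\mathcal E_t(u):=\|u-f\|_{L^2}^2+\Phi_t(u).$$

Assume that for some $C_\infty>0$,

$$\|J_tf-J_tf'\|_{L^\infty}\le C_\infty\|f-f'\|_{L^\infty}\qquad\text{for all }t\text{ and all }f,f'\in L^2. \tag{3.2}$$

This holds with $C_\infty=1$ for nonlinear Dirichlet forms [5], which include scalar $p$-Dirichlet energies and total variation.

**Theorem 3.2 (Nonlinear Jump Inequality).** *If $\Phi_1\le\dots\le\Phi_m$ and (3.2) holds, then for every $c>0$,*

$$\int_\Omega\operatorname{TV}^c\bigl((J_tf)_t\bigr)\,d\nu\le\frac{C_\infty}{c}\bigl(\min\mathcal E_m-\min\mathcal E_1\bigr).$$

*The right-hand side cannot be multiplied by an absolute constant smaller than one.*

*Proof.* We run the incremental scheme for rate-independent systems [13] backward in scale. Fix $A\subseteq\Omega$ of finite measure, set $y_m:=J_mf$, and for $t=m-1,\dots,1$ let $y_t$ minimize

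$$\mathcal E_t(u)+\frac c{C_\infty}\int_A\|u-y_{t+1}\|\,d\nu.$$

The added term is convex and continuous on $L^2$, and its subgradients $\xi$ satisfy $\|\xi\|_{L^\infty}\le c/C_\infty$. The sum rule gives $y_t=J_t(f-\xi/2)$ for one such $\xi$. Hence $\|y_t-J_tf\|_{L^\infty}\le c/2$, and almost everywhere

$$\operatorname{TV}^c\bigl((J_tf)_t\bigr)\le\sum_{t<m}\|y_t-y_{t+1}\|.$$

Comparing $y_t$ with the competitor $y_{t+1}$ gives

$$\mathcal E_t(y_t)+\frac c{C_\infty}\int_A\|y_t-y_{t+1}\|\,d\nu\le\mathcal E_t(y_{t+1})\le\mathcal E_{t+1}(y_{t+1}).$$

Sum over $t$ and let $A$ increase to $\Omega$. Sharpness is proved in Section SM1. $\square$

**Corollary 3.3 (Almost Everywhere Convergence).** *Let $(\Phi_t)_{t\ge1}$ be nondecreasing or nonincreasing, with $\Phi_t(0)=0$, and assume (3.2). Then $J_tf$ converges almost everywhere for every $f\in L^2$.*

*Proof.* We have $0\le\min\mathcal E_t\le\|f\|_{L^2}^2$, and truncated variation is invariant under reversal. Apply Theorem 3.2 to finite segments. By monotone convergence and (2.2), $N_{1/k}$ is almost everywhere finite for every integer $k\ge1$. The sequence is therefore almost everywhere Cauchy. $\square$

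The classical monotone convergence theorems for forms and convex functionals give convergence in $L^2$ [2, 18]. Hypothesis (3.2) cannot simply be dropped. Remainders of orthogonal expansions have the form $J_tf$, and by Menshov's theorem they can diverge almost everywhere [8].

## 4. Forced Response of the Coupled System

When $\lambda_2>0$, the embedding $H_t$ no longer minimizes the energy of scale $t$, so Theorem 3.2 does not apply. We replace its friction term by a prescribed force.

Fix the bases and put $F_t(U):=\mathcal O_t(W_t,U)-\lambda_3\|W_t\|^2$, so that $F_t\ge0$ and $F_t(0)=E$. Given forces $G_t\in\mathbb R^{d\times n}$ with columns $g_{t,i}$, let $\boldsymbol U\ge0$ be the unique minimizer of

$$\sum_t\bigl(F_t(U_t)-2\langle G_t,U_t\rangle\bigr)+\lambda_2\sum_{t<m}\|U_{t+1}-U_t\|^2.$$

Set $V_t:=U_{t+1}-U_t$ for $1\le t<m$, and $V_0=V_m=0$. The KKT conditions say that

$$S_t:=(W_t^\top W_t+\lambda_3I)U_t-W_t^\top X+\lambda_1U_tL_t-\lambda_2(V_t-V_{t-1})-G_t \tag{4.1}$$

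is entrywise nonnegative and vanishes wherever $U_t>0$. Write $\mathcal N_t:=\{t-1,t+1\}\cap\{1,\dots,m\}$.

**Proposition 4.1 (Column-Wise Maximum Principle).** *The errors $\zeta_t:=\max_i\|u_{t,i}-h_{t,i}\|$ satisfy*

$$\mu\zeta_t+\lambda_2\sum_{s\in\mathcal N_t}(\zeta_t-\zeta_s)\le\max_i\|g_{t,i}\|. \tag{4.2}$$

*In particular, $\max_t\zeta_t\le\mu^{-1}\max_{t,i}\|g_{t,i}\|$. Moreover, every column of $\boldsymbol H$ has norm at most*

$$h_{\max}:=\mu^{-1/2}\max_i\|x_i\|.$$

The proof in Section SM2.1 uses complementary slackness, as in the increment estimates of [22], but applies it to the largest column. No assumption on the active sets is needed.

The next estimate is the main step. It bounds the work done by an arbitrary force over the whole filtration, however often that force changes direction.

**Proposition 4.2 (Uniform Work Bound).** *With $\Gamma:=\max_t\|G_t\|^2$,*

$$2\sum_{t<m}\langle G_t,V_t\rangle\le E+\frac{3\Gamma}\mu+3\beta\left(E+\frac{2\Gamma}\mu\right).$$

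Section SM2.2 first bounds the work up to scale $\tau$ by the energy $F_\tau(U_\tau)$. Strong coupling can make this energy large at the last scale. Averaging $\tau$ against a Green function of the scale path removes this difficulty and all dependence on $\lambda_2$.

## 5. Evolution and Compression Analysis

We first bound the size of an arbitrary conditional minimizer and then consider joint minimization over both factors.

### 5.1. Linear Size of the Embedding Sequence

**Theorem 5.1 (Jump Inequality for Coupled Embeddings).** *Let $\boldsymbol H$ be the conditional minimizer for any basis sequence. For every $c>0$,*

$$\sum_{i=1}^n\operatorname{TV}^c(h_i)\le\frac{2(1+3\beta)E}{\mu c}+\frac34\beta nc. \tag{5.1}$$

*Consequently, for every $\varepsilon>0$,*

$$\operatorname{size}_\varepsilon(\boldsymbol H)\le\Bigl(1+\frac34\beta\Bigr)n+\frac{8(1+3\beta)E}{\mu\varepsilon^2}. \tag{5.2}$$

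*These bounds hold at every KKT point of pNMF. For a common basis, the size is at most $n+8E/(\mu\varepsilon^2)$.*

*Proof.* For each sample, choose a family of pairs attaining $\operatorname{TV}^c(h_i)$ whose increments all exceed $c$ in norm. Let $M$ be the total number of pairs, and put $\eta:=\mu c/4$. For a pair $(a,b)$ of sample $i$, with increment $v=h_{b,i}-h_{a,i}$, define

$$g_{t,i}:=\eta\,v/\|v\|,\qquad a\le t<b.$$

Set all other force columns to zero. Then $\Gamma\le\eta^2\min\{M,n\}$.

By Proposition 4.1, every column of $\boldsymbol U$ is within $\eta/\mu$ of the corresponding column of $\boldsymbol H$. The work telescopes on each pair, so

$$\sum_{t<m}\langle G_t,V_t\rangle=\eta\sum_{\text{pairs}}\Bigl\langle\frac v{\|v\|},\,u_{b,i}-u_{a,i}\Bigr\rangle\ge\eta\sum_{\text{pairs}}\Bigl(\|v\|-\frac{2\eta}\mu\Bigr).$$

Proposition 4.2 now gives

$$2\eta\sum_{\text{pairs}}\Bigl(\|v\|-\frac{2\eta}\mu\Bigr)\le(1+3\beta)E+\frac{3\eta^2M}\mu+\frac{6\beta\eta^2n}\mu.$$

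Move the term containing $M$ to the left and divide by $2\eta$:

$$\sum_{\text{pairs}}\Bigl(\|v\|-\frac{7\eta}{2\mu}\Bigr)\le\frac{(1+3\beta)E}{2\eta}+\frac{3\beta\eta n}\mu.$$

Since $7\eta/(2\mu)<c$, this proves (5.1). Equations (2.2) and (3.1) then give (5.2). $\square$

Suppose the samples have unit norm, as in the single-cell experiments of [22]. Then $E=n$ and $h_{\max}=\mu^{-1/2}$. With a common basis and accuracy $\theta h_{\max}$, an average sample needs at most $1+8/\theta^2$ scales, whatever the size of the dataset.

**Proposition 5.2 (Optimality of Sample-Wise Compression).** *There are arbitrarily small $\varepsilon>0$ and, for each of them, pNMF instances with a common basis and arbitrarily large $n$ such that*

$$\operatorname{size}_\varepsilon(\boldsymbol H)\ge\frac{E}{648\,\mu\varepsilon^2}.$$

*In these instances $\mu=2$ and $3n\le E\le4n$. Any single scale set that is $\varepsilon$-sufficient for all samples has at least $n/4$ elements.*

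Section SM3.2 proves this by realizing a stopped random walk along a Vietoris–Rips filtration.

### 5.2. Compression with Refitted Bases

A bounded number of bases suffices for near-optimality, after which Theorem 5.1 controls the exactly solved embedding block. The natural unit for the objective is $mE$, its value at zero.

**Theorem 5.3 (Linear-Size Near-Minimizers).** *Take a global minimizer of pNMF, let $\mu$ be valid for its bases, and put $\kappa:=(\lambda_3+\max_t\|W_t\|_2^2)/\mu$. Suppose that*

$$0<\delta\le\tfrac14,\qquad m\ge\max\{1/\delta,\ \lambda_2/(\lambda_3\delta^2)\}.$$

*Then there is a basis sequence $\boldsymbol W'$ with at most $1/\delta$ constant pieces whose conditional minimizer $\boldsymbol H'$ satisfies, for all $\varepsilon>0$,*

$$\mathcal O(\boldsymbol W',\boldsymbol H')\le\min\mathcal O+6\delta mE,\qquad\operatorname{size}_\varepsilon(\boldsymbol H')\le\frac{80\kappa}\delta\left(n+\frac E{\mu\varepsilon^2}\right).$$

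*Proof.* Put $T:=\lceil\delta m\rceil\le2\delta m$. Divide the scales into consecutive blocks $I_1,\dots,I_K$ of length $T$, allowing $I_1$ to be shorter. Then $1\le K-1\le1/\delta$.

For $k<K$, choose $s_k\in I_{k+1}$ minimizing $\mathcal O_s(W_s,H_s)$ over that block, and call the value $v_k$. Thus $T\sum_kv_k\le\min\mathcal O\le mE$. Use $(W_{s_k},H_{s_k})$ throughout $I_k$, and use $(W_{s_{K-1}},0)$ on $I_K$.

By (2.1), the single-scale terms on $I_k$ sum to at most $Tv_k$ when $k<K$. Comparison with the zero basis gives $\lambda_3\|W_s\|^2\le E$, so the last block costs at most $2TE\le4\delta mE$. Nonnegative matrices satisfy $\|H-\widetilde H\|^2\le\|H\|^2+\|\widetilde H\|^2$, so the coupling costs at most

$$\frac{2\lambda_2}{\lambda_3}\sum_kv_k\le\frac{2\lambda_2mE}{\lambda_3T}\le2\delta mE.$$

Passing to the conditional minimizer can only lower the objective. Each basis change contributes at most $2\sqrt\kappa+\kappa\le3\kappa$ to the basis motion. Hence $\beta\le3\kappa/\delta$, and (5.2) applies. $\square$

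Exact minimizers behave differently, because two competing bases can overtake each other many times.

**Proposition 5.4 (Size of Exact Global Minimizers).**

*(1) If $\lambda_2>0$, every global minimizer satisfies*

$$\operatorname{size}_\varepsilon(\boldsymbol H)\le n+\frac{m^{3/4}}\varepsilon\sqrt{\Bigl(\frac1{\lambda_2}+\frac2{\lambda_3}\Bigr)nE}.$$

*(2) There are instances with $n\to\infty$, $d=1$, and $\lambda_2=\lambda_3$, and accuracies $\varepsilon$ with $E/(\lambda_3\varepsilon^2)=O(n)$, in which every global minimizer has $\operatorname{size}_\varepsilon(\boldsymbol H)=\Omega(n^{3/2})$.*

The proof is in Section SM3.3. In the regime of part (2), the upper bound is $O(n^{7/4})$. Part (2) shows that the basis motion cannot be omitted from Theorem 5.1, and that Theorem 5.3 cannot be extended to exact minimizers.

## 6. Optimization Algorithm

We now compute a compressed sequence directly, first for a common basis $W$. The method combines local relaxation, in the spirit of push algorithms for PageRank [1, 21], with a short window that moves from coarse to fine scales.

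### 6.1. Backward Window Sweep

If $\lambda_2=0$, set $w=0$. Otherwise define $\rho\in(0,1)$ by $\lambda_2(\rho+\rho^{-1}-2)=\mu$, and let $w\ge1$ be the least integer with $8h_{\max}\rho^w\le\varepsilon$. Assume $m>2w+1$, since otherwise one window containing all scales can be used.

The algorithm keeps layers $U_0,\dots,U_{2w}$. At position $a$, layer $k$ carries the Laplacian $L_{a+k}$, and the *window objective* is

$$\sum_{k=0}^{2w}F_{a+k}(U_k)+\lambda_2\sum_{k<2w}\|U_{k+1}-U_k\|^2.$$

For a column, let $\omega$ be the total weight of the graph and coupling terms containing it. Its *target* is the nonnegative minimizer of the window objective with all other columns fixed.

1. Set all layers to zero and put $a=m-2w$.
2. While some column is farther than $\varepsilon\mu/(2(\mu+\omega))$ from its target, replace it by the target.
3. Report $U_w$ for scale $a+w$. At the first position also report the layers above $w$, and at $a=1$ also report those below $w$.
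4. If $a>1$, decrease $a$ by one, leave the layers unchanged, and return to step 2.

Only the updates are recorded. Any reported column can be retrieved from this record by binary search.

### 6.2. Complexity Analysis

Let $D_{\max}$ be the largest diagonal entry of $L_m$, and put $\chi:=1+(\lambda_1D_{\max}+2\lambda_2)/\mu$.

**Theorem 6.1 (Scale-Independent Update Count).** *The sweep reports every $h_{t,i}$ to accuracy $\varepsilon$ and performs at most*

$$\frac{4(2w+1)\chi E}{\mu\varepsilon^2}$$

*column updates in total.*

*Proof.* The window objective is nonnegative and starts at $(2w+1)E$. By (2.1), step 4 cannot increase it. By strong convexity, each update lowers it by at least

$$(\mu+\omega)\left(\frac{\varepsilon\mu}{2(\mu+\omega)}\right)^2\ge\frac{\mu\varepsilon^2}{4\chi}.$$

This proves the count.

A target depends on the other columns through their weighted mean, with Lipschitz constant $\omega/(\mu+\omega)$. When step 2 ends, let $z$ be the largest column distance from the exact window minimizer. At a column attaining it,

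$$z\le\frac{\varepsilon\mu}{2(\mu+\omega)}+\frac{\omega z}{\mu+\omega},$$

so $z\le\varepsilon/2$. This finishes the proof when $\lambda_2=0$.

Otherwise, let $\zeta_s\le2h_{\max}$ be the largest column distance at scale $s$ between the exact window minimizer and $\boldsymbol H$. The two satisfy the same KKT conditions except at an artificial end of the window. Away from such ends, (4.2) therefore holds with zero right-hand side. If the window contains an end of $\{1,\dots,m\}$, reflect $\zeta$ there, using $\zeta_{1-s}=\zeta_s$ or $\zeta_{2m+1-s}=\zeta_s$. For each reported scale $t$ we obtain

$$(\mu+2\lambda_2)\zeta_s\le\lambda_2(\zeta_{s-1}+\zeta_{s+1}),\qquad|s-t|<w.$$

The function $2h_{\max}(\rho^{s-t}+\rho^{t-s})/(\rho^w+\rho^{-w})$ satisfies the corresponding equality and dominates $\zeta_s$ at $s=t\pm w$. Subtracting it from $\zeta$ gives a sequence with no positive interior maximum. Hence $\zeta_t\le4h_{\max}\rho^w\le\varepsilon/2$. $\square$

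*Cost of testing.* Suppose each sample has at most $\Delta$ neighbors at each scale and the edge weights change $Z$ times in total. A column needs retesting only when a neighbor or an incident weight changes. There are thus at most $(2w+1)(n+2Z)$ tests, plus $\Delta+2$ per update. Each test is a nonnegative least-squares problem in $d$ variables.

The weights of Section 2.1 change at every scale, but they can be rounded down to multiples of $\theta$. This preserves (2.1) and gives $Z\le n\Delta/(2\theta)$. The rounding acts as a force with columns of norm at most $2\lambda_1\Delta\theta h_{\max}$, so Proposition 4.1 bounds the additional error by $2\lambda_1\Delta\theta h_{\max}/\mu$. For fixed parameters, bounded degrees, and bounded sample norms, the entire sequence therefore costs $O(n)$ small least-squares solves.

*Refitting the basis.* Take $\mu=\lambda_3$, start from a basis with $\lambda_3\|W\|^2\le E$, and add $(2w+1)\lambda_3\|W\|^2$ to the window objective. After step 2, refit $W$ whenever this lowers the objective by more than $\delta(2w+1)E$, and then resume step 2. The same descent argument allows at most $2/\delta$ refits and twice the stated number of updates. The accuracy argument applies, relative to the reported basis sequence, on every window where that sequence is constant. This excludes at most $4w/\delta+2w$ scales.

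## 7. Conclusion

The embedding sequence of pNMF obeys a martingale-type jump bound despite its constraints and cross-scale coupling. For a common basis, linearly many columns describe all samples at all scales, and the bound has the optimal order. Superlinear size can arise only through motion of the bases, which near-minimizers can limit and exact minimizers sometimes cannot.

Three questions remain open here. We have not determined the exponent for exact global minimizers between $3/2$ and $7/4$. The update count, unlike the storage bound, depends on the graph and coupling weights. Higher-dimensional simplicial Laplacians lack the maximum principle used in Section 4 and would need a different argument.

## References

[1] R. Andersen, F. Chung, and K. Lang, *Local graph partitioning using PageRank vectors*, Proc. FOCS, 2006.

[2] H. Attouch, *Variational Convergence for Functions and Operators*, Pitman, 1984.

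[3] J. Bourgain, *Pointwise ergodic theorems for arithmetic sets*, Publ. Math. IHÉS, 69 (1989).

[4] D. Cai, X. He, J. Han, and T. S. Huang, *Graph regularized nonnegative matrix factorization for data representation*, IEEE Trans. Pattern Anal. Mach. Intell., 33 (2011).

[5] F. Cipriani and G. Grillo, *Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces*, J. Reine Angew. Math., 562 (2003).

[6] R. Duncan, *Pointwise convergence theorems for self-adjoint and unitary contractions*, Ann. Probab., 5 (1977).

[7] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein, *Partially-dynamic all-pairs maxflow and effective resistance via stable sparsifiers*, arXiv:2608.26037, 2026.

[8] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.

[9] D. D. Lee and H. S. Seung, *Learning the parts of objects by non-negative matrix factorization*, Nature, 401 (1999).

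[10] C. Le Merdy and Q. Xu, *Strong $q$-variation inequalities for analytic semigroups*, Ann. Inst. Fourier, 62 (2012).

[11] D. Lépingle, *La variation d'ordre $p$ des semi-martingales*, Z. Wahrsch. Verw. Gebiete, 36 (1976).

[12] R. M. Łochowski, *On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions*, Colloq. Math., 132 (2013).

[13] A. Mielke and F. Theil, *On rate-independent hysteresis models*, NoDEA, 11 (2004).

[14] M. Mirek, E. M. Stein, and P. Zorin-Kranich, *Jump inequalities via real interpolation*, Math. Ann., 376 (2020).

[15] M. Mirek, T. Z. Szarek, and B. Wróbel, *Dimension-free estimates for discrete maximal functions related to normalized sampled Gaussians*, arXiv:2503.11259, 2025.

[16] G. Pisier and Q. Xu, *The strong $p$-variation of martingales and orthogonal series*, Probab. Theory Related Fields, 77 (1988).

[17] D. R. Sheehy, *Linear-size approximations to the Vietoris–Rips filtration*, Discrete Comput. Geom., 49 (2013).

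[18] B. Simon, *A canonical decomposition for quadratic forms with applications to monotone convergence theorems*, J. Funct. Anal., 28 (1978).

[19] E. M. Stein, *On the maximal ergodic theorem*, Proc. Natl. Acad. Sci. USA, 47 (1961).

[20] D. P. Woodruff and S. Zhou, *Consistent low-rank approximation*, arXiv:2603.02148, 2026.

[21] H. Zhang, P. Lofgren, and A. Goel, *Approximate personalized PageRank on dynamic graphs*, Proc. KDD, 2016.

[22] J. Zhang and L. Li, *Persistent nonnegative matrix factorization via multi-scale graph regularization*, arXiv:2602.22536, 2026.

---

# Supplementary Materials

## SM1. Sharpness of the Nonlinear Jump Inequality

Give $\{\pm1\}^k$ the uniform measure, let $S_j$ be the sum of the first $j$ coordinates, and take $f=S_k$. For $1\le t\le m=k+1$, let $\Phi_t$ vanish on functions of the first $k+1-t$ coordinates and be infinite elsewhere. Then $J_tf=S_{k+1-t}$, $C_\infty=1$, and $\min\mathcal E_m-\min\mathcal E_1=k$.

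Fix an integer $c\ge1$. Set $y_0=0$, and let $y_j$ be the point of $[S_j-c,S_j]$ nearest to $y_{j-1}$. The difference $S_j-y_j$ is an irreducible, doubly stochastic Markov chain on $\{0,\dots,c\}$. The sequence $y$ moves exactly when this chain attempts to leave its range, which happens at asymptotic rate $1/(c+1)$.

Group the moves of $y$ into maximal runs of equal direction. Consider a run of $M$ moves other than the first run. Between the last move of the preceding run and its own last move, $S$ changes by $M+c$ in absolute value. The first run has at most $\max_j|S_j|$ moves. Therefore

$$\mathbb E\operatorname{TV}^c(S)\ge\frac{k}{c+1}-o(k).$$

Letting $k\to\infty$ and then $c\to\infty$ proves sharpness in Theorem 3.2. $\square$

## SM2. Proofs for the Forced Coupled System

### SM2.1. Column-Wise Maximum Principle

*Proof of Proposition 4.1.* Put $z_{t,i}:=u_{t,i}-h_{t,i}$. Let $s_{t,i}$ and $s^0_{t,i}$ be the columns of the forced and unforced residuals in (4.1). Subtraction gives

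$$(W_t^\top W_t+\lambda_3I)z_{t,i}+\lambda_1\sum_jA_{t,ij}(z_{t,i}-z_{t,j})+\lambda_2\sum_{s\in\mathcal N_t}(z_{t,i}-z_{s,i})=g_{t,i}+s_{t,i}-s^0_{t,i}.$$

By complementary slackness,

$$\langle s_{t,i}-s^0_{t,i},z_{t,i}\rangle=-\langle s_{t,i},h_{t,i}\rangle-\langle s^0_{t,i},u_{t,i}\rangle\le0.$$

Choose $i$ with $\|z_{t,i}\|=\zeta_t$ and take the inner product with $z_{t,i}$. Each graph term is nonnegative, and each coupling term is at least $\lambda_2\zeta_t(\zeta_t-\zeta_s)$. Dividing by $\zeta_t$ gives (4.2), which is immediate if $\zeta_t=0$. Only the KKT conditions at scale $t$ were used. Choosing $t$ to maximize $\zeta_t$ gives the uniform bound.

Finally, let $h=h_{t,i}$ have the largest norm among all columns at all scales. Take the inner product of its unforced KKT condition with $h$. The graph and coupling terms are again nonnegative, so

$$q:=\|W_th\|^2+\lambda_3\|h\|^2\le\langle x_i,W_th\rangle\le\|x_i\|\sqrt q.$$

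Hence $\mu\|h\|^2\le q\le\|x_i\|^2$. $\square$

### SM2.2. Uniform Work Bound

*Proof of Proposition 4.2.* Expanding the quadratic $F_t$ and using (4.1) shows that, for every $Y\ge0$,

$$F_t(Y)\ge F_t(U_t)+2\bigl\langle G_t+\lambda_2(V_t-V_{t-1}),\,Y-U_t\bigr\rangle+\mu\|Y-U_t\|^2. \tag{SM.1}$$

*Comparison with zero.* Put $a_t:=\|U_t\|^2$ and $\bar E:=E+2\Gamma/\mu$. Let $P$ be the Laplacian of the path on $\{1,\dots,m\}$. Then

$$-2\langle V_t-V_{t-1},U_t\rangle=(Pa)_t+\|V_t\|^2+\|V_{t-1}\|^2.$$

Take $Y=0$ in (SM.1) and use $2\langle G_t,U_t\rangle\le\mu a_t/2+2\Gamma/\mu$. This gives

$$F_t(U_t)+\lambda_2\bigl(\|V_t\|^2+\|V_{t-1}\|^2\bigr)+\frac\mu2a_t+\lambda_2(Pa)_t\le\bar E. \tag{SM.2}$$

At a maximum of $a$ we have $(Pa)_t\ge0$. Thus $a_t\le2\bar E/\mu$ for all $t$.

*Comparison with the next scale.* By (2.1),

$$F_t(U_{t+1})-F_{t+1}(U_{t+1})\le2\sqrt{Ea_{t+1}}\,\|W_{t+1}-W_t\|_2+a_{t+1}\|W_{t+1}^\top W_{t+1}-W_t^\top W_t\|_2.$$

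The right-hand sides sum to at most $3\beta\bar E$. Taking $Y=U_{t+1}$ in (SM.1) gives

$$F_t(U_{t+1})\ge F_t(U_t)+2\langle G_t,V_t\rangle+\lambda_2\bigl(\|V_t\|^2-\|V_{t-1}\|^2\bigr).$$

Sum over $t<\tau$ and use $F_1\ge0$ and $V_0=0$. For every $1\le\tau\le m$,

$$2\sum_{t<\tau}\langle G_t,V_t\rangle\le F_\tau(U_\tau)+3\beta\bar E. \tag{SM.3}$$

*Averaging the terminal scale.* Define $\pi\in\mathbb R^m$ by

$$\Bigl(\frac\mu2I+\lambda_2P\Bigr)\pi=\frac\mu2e_m.$$

The matrix has a nonnegative inverse and $P\mathbf1=0$, so $\pi$ is a probability vector. Average (SM.2) against $\pi$. The terms containing $a$ sum to $\mu a_m/2\ge0$, which leaves

$$\sum_t\pi_tF_t(U_t)+\lambda_2\sum_{t<m}(\pi_t+\pi_{t+1})\|V_t\|^2\le\bar E. \tag{SM.4}$$

Let $Q_t:=\sum_{s\le t}\pi_s$, with $Q_0=0$ and $\pi_0:=\pi_1$. Summing the equations for $\pi$ gives

$$Q_t=\frac{2\lambda_2}\mu(\pi_{t+1}-\pi_t),\qquad0\le t<m.$$

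It follows that $\pi$ is nondecreasing. This is also true for $\lambda_2=0$, when $\pi=e_m$. Moreover,

$$Q_t^2-Q_{t-1}^2=\pi_t(Q_t+Q_{t-1})=\frac{2\lambda_2}\mu(\pi_t\pi_{t+1}-\pi_{t-1}\pi_t).$$

Telescoping gives $Q_t^2\le2\lambda_2\pi_t\pi_{t+1}/\mu$ for $t<m$. Therefore

$$2Q_t\langle G_t,V_t\rangle\le2\lambda_2\pi_t\|V_t\|^2+\frac{\pi_{t+1}\Gamma}\mu\le\lambda_2(\pi_t+\pi_{t+1})\|V_t\|^2+\frac{\pi_{t+1}\Gamma}\mu. \tag{SM.5}$$

Now split the work as

$$2\sum_{t<m}\langle G_t,V_t\rangle=2\sum_\tau\pi_\tau\sum_{t<\tau}\langle G_t,V_t\rangle+2\sum_{t<m}Q_t\langle G_t,V_t\rangle.$$

Apply (SM.3) to the first sum, (SM.5) to the second, and then (SM.4). The result is at most $\bar E+\Gamma/\mu+3\beta\bar E$, as claimed. $\square$

## SM3. Lower Bounds and Exact Global Minimizers

### SM3.1. Realizing a Prescribed Filtration

Let $z_1,\dots,z_n$ be nonnegative signal vectors of norm at most one, and prescribe an order on the edges of the path $1,2,\dots,n$. Choose numbers $s_e\in(0,1]$ strictly decreasing in that order.

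For each path edge $e=\{i,j\}$, introduce a coordinate that equals $\gamma_e\ge0$ at its endpoints and zero elsewhere, where

$$2\gamma_e^2=\|z_i-z_j\|^2+s_e\le3.$$

Give each sample one further private coordinate, so that its added coordinates form a nonnegative vector $y_i$ with $\|y_i\|^2=3$. Set $x_i:=(z_i,y_i)$.

Path edges have squared length $6-s_e$, while all other squared distances are at least $6$. Thus $m=n-1$, and the pNMF graph at scale $t$ consists of the first $t$ prescribed edges. Also $3n\le E\le4n$. The Gram matrix of the $y_i$ has nonnegative entries and row sums at most $6$, so its spectral norm is at most $6$. Let $\Pi_t$ denote averaging over the components at scale $t$.

### SM3.2. Optimality for a Common Basis

*Proof of Proposition 5.2.* Fix an even integer $q\ge2$, put $k=q^2/2$ and $\varepsilon=1/(9q)$, and let $n\ge2^k$ be a power of two. Read the last $k$ binary digits of $i-1$, most significant first, as the steps of a simple random walk $S_0,\dots,S_k$ stopped at $\pm q$. Put

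$$z_i:=\frac12+\frac{S_k}{2q}\in[0,1].$$

Order the path edges so that all dyadic blocks of size two form first, then all blocks of size four, and so on.

Take $d=1$, $W=e_1$, $\lambda_2=0$, and $\lambda_3=1$, so that $\mu=2$. The conditional minimizer is $H_t^\top=(2I+\lambda_1L_t)^{-1}z$, which tends to $\Pi_tz/2$ as $\lambda_1\to\infty$. On a dyadic block of size $2^l$ with $l\le k$, the average of $z$ is $1/2+S_{k-l}/(2q)$.

By Kolmogorov's inequality, at least half of the walks never reach $\pm q$. In the limit, each corresponding sample moves by $1/(4q)>2\varepsilon$ at each of its first $k$ mergers. These strict inequalities persist for large finite $\lambda_1$. At most two moves are lost because the first edge is already present at scale $1$. By (3.1),

$$\operatorname{size}_\varepsilon(\boldsymbol H)\ge\frac{nk}2=\frac n{324\varepsilon^2}\ge\frac E{648\mu\varepsilon^2}.$$

The first mergers of these samples occur at no fewer than $n/4$ distinct scales, and a common sufficient set must contain all of them. $\square$

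### SM3.3. Exact Global Minimizers

*Proof of Proposition 5.4.* *(1) Upper bound.* The numbers $o_t:=\min\mathcal O_t$ lie in $[0,E]$ and are nondecreasing. Divide the scales into blocks of length $\lceil\sqrt m\,\rceil$, allowing one shorter block. On each block use a minimizer for its last scale.

The single-scale excesses over $o_t$ sum to at most $\sqrt mE$. There are at most $\sqrt m$ block boundaries, and each costs at most $2\lambda_2E/\lambda_3$. Hence

$$\min\mathcal O\le\sum_to_t+\Bigl(1+\frac{2\lambda_2}{\lambda_3}\Bigr)\sqrt m\,E. \tag{SM.6}$$

Every global minimizer therefore satisfies

$$\sum_{t<m}\|H_{t+1}-H_t\|^2\le\Bigl(\frac1{\lambda_2}+\frac2{\lambda_3}\Bigr)\sqrt m\,E.$$

Since $\varepsilon\sum_iN_\varepsilon(h_i)\le\sum_{t,i}\|h_{t+1,i}-h_{t,i}\|$, Cauchy–Schwarz and (3.1) prove part (1).

*(2) Construction.* Let $C$ be a large absolute integer, to be fixed below. For $K\to\infty$, put

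$$N=4C^2K^2,\qquad R=C\sqrt N,\qquad n=4N,$$

so that $N=2RK$. Form two groups of $N$ pairs, with each pair adjacent on the path. In group $j\in\{1,2\}$, one member of each pair has signal $e_j\in\mathbb R^2$ and the other has signal zero. Let $b^j\in\{0,1\}^n$ be the $j$th signal coordinate.

Use Section SM3.1 to insert the $2N$ pair edges first, in $K$ periods. Each period inserts $R$ edges of group $1$, then $2R$ edges of group $2$, then $R$ edges of group $1$.

During these periods the vectors $\Pi_tb^j$ have disjoint supports. The number $\alpha_j:=\|\Pi_tb^j\|^2$ lies in $[N/2,N]$ and drops by $1/2$ at each edge of group $j$. Each period thus contains a stretch of at least $R$ scales with $\alpha_1-\alpha_2\ge R/4$, and another with $\alpha_2-\alpha_1\ge R/4$. Call the group with the larger $\alpha_j$ the *leader*.

Take $d=1$, $\lambda_2=\lambda_3=\lambda:=\sqrt N/2$, and $\varepsilon=N^{-1/4}/30$. Then $E/(\lambda_3\varepsilon^2)=O(n)$.

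*Most periods contain nearly optimal scales.* Global minimizers remain bounded as $\lambda_1\to\infty$. Consider any limit point. Its embeddings satisfy $H_t=H_t\Pi_t$.

Put $\sigma_t:=\|X\Pi_t\|_2$. Testing on the constant vector gives $\sigma_t^2\ge N/2$, so $\sigma_t>\lambda$. By Perron–Frobenius, $X\Pi_t$ has nonnegative leading singular vectors. Scaling both to squared norm $\sigma_t-\lambda$ gives $o_t\le E-(\sigma_t-\lambda)^2$ for every $\lambda_1$.

At the limit point, define

$$\xi_t:=\|X-W_tH_t\|^2+\lambda\bigl(\|W_t\|^2+\|H_t\|^2\bigr)-E+(\sigma_t-\lambda)^2.$$

Write $H_t^\top=rv$, with $v$ a nonnegative unit vector in the range of $\Pi_t$, and let $s=\|W_t\|$. Expanding and applying Cauchy–Schwarz gives

$$\xi_t\ge(rs-\sigma_t+\lambda)^2+2rs\bigl(\sigma_t-\|Xv\|\bigr)+\lambda(r-s)^2, \tag{SM.7}$$

where all three terms are nonnegative. By (SM.6), $\sum_t\xi_t\le3\sqrt mE\le96N^{3/2}$.

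Call $t$ *good* if $\xi_t\le400\sqrt N$. Fewer than $N/4=RK/2$ scales fail to be good. At least $K/2$ periods therefore contain a good scale in both stretches.

*At a good scale, the embedding follows the leader.* In a stretch we have $N/2\le\sigma_t^2\le N+6$. At a good scale, (SM.7) gives $rs=\sigma_t-\lambda+O(N^{1/4})$ and $|r-s|=O(1)$. For large $N$ it follows that

$$0.45N^{1/4}\le r\le0.71N^{1/4},\qquad\sigma_t^2-\|Xv\|^2=O(\sqrt N),$$

with constants independent of $C$.

Let $j$ be the leader and put $u:=\Pi_tb^j/\sqrt{\alpha_j}$. Then $\sigma_t^2\ge\alpha_j$, while

$$\|Xv\|^2\le\alpha_j-\frac R4\bigl(1-\langle u,v\rangle^2\bigr)+6.$$

Since $u,v\ge0$, we get $\|v-u\|^2\le2(1-\langle u,v\rangle^2)=O(1/C)$. Fix $C$ so that this is at most $1/256$. Then $|v_i-u_i|\le1/(8\sqrt N)$ for all but $N/4$ samples.

*Counting jumps.* On the $N$ samples with signal $e_1$, we have $u_i\ge1/(2\sqrt N)$ when group $1$ leads, and $u_i=0$ when group $2$ leads. Between the two good scales of a period, at least $N/2$ of these samples therefore move by at least

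$$\frac{3(0.45)-0.71}{8}\,N^{-1/4}>2\varepsilon.$$

The periods are disjoint, so $\sum_iN_{2\varepsilon}(h_i)\ge NK/4=N^{3/2}/(8C)$ at every limit point. The jumps are strict, so by compactness the same bound holds for every global minimizer once $\lambda_1$ is large enough. Equation (3.1) completes the proof. $\square$
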